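\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\renewenvironment{abstract}{\section*{Abstract}\small}{}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\nm}{\mathord{\mid\!\sim}}
\newcommand{\Cn}{\mathord{\vdash}}
\newcommand{\cd}[1]{\ensuremath{(\nm #1)}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\Fm}{\mathcal{F}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\FOUR}{\mathcal{FOUR}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}}

\title{Preferential-discriminative Consequence Relations\\ without Finiteness or Excluded Middle}
\author{Claude}
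\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preferential-discriminative consequence relation accepts a formula when the preferred models of the premises all satisfy it, but do not all satisfy its negation. Ben-Naim characterized six families of such relations under three assumptions: the connectives obey the De Morgan laws, there are finitely many valuations, and either a form of excluded middle holds or the choice of models preserves consistency. We characterize these six families, and two more, under the first assumption alone. This covers Belnap's logic $\FOUR$ with any number of atoms. Our conditions are syntactic when the choice of models preserves definability, and semi-syntactic otherwise. In the definability preserving case, we show further that a relation is representable as soon as its values on any five sets of premises are. Three sets suffice for locally monotonic representations. Both numbers are optimal over the class of De Morgan structures, and the first has no finite replacement if the laws for negation are dropped.
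\end{abstract}

\section{Introduction}

Information can be incomplete and contradictory at once. A standard way to reason from it is to use many-valued valuations, so that contradictions have models, and to keep only the preferred models of the premises \cite{Pri91,AA00,KM02}. The conclusions are then plausible and non-trivial, but they may include a formula together with its negation. If both members of each such pair are discarded, one obtains the \emph{preferential-discriminative consequence relations} of J.~Ben-Naim \cite{BN05a}.

For plain preferential relations, representation theorems are well developed \cite{KLM90,Sch00,Leh01,Sch04}. When the choice of models preserves definability, the chosen models are just the models of the conclusions, and properties of the choice translate directly. The discriminative case is harder, because part of the theory of the chosen models has been erased and must be reconstructed.

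Ben-Naim carried out this reconstruction, and so characterized six families of relations. He needed three assumptions. The first, $(A3)$, is that conjunction and disjunction behave as usual and that negation obeys the De Morgan and double negation laws. The second, $(A1)$, is that the set of valuations is finite. The third is either a form of excluded middle, $(A2)$, or the restriction to choices that preserve consistency. Thus infinitely many atoms are excluded even for classical logic, and for $\FOUR$ only the consistency preserving families are covered. To our knowledge, these are still the best results on the question. The companion paper \cite{BN05b} adapts the method to pivotal relations, and the later work of Schlechta and Gabbay \cite{Sch06,GS08} concerns plain relations.

Our main contribution is to characterize, under $(A3)$ alone, all eight families obtained by requiring or not requiring Definability Preservation, Local Monotonicity, and Coherency Preservation. Two of these families were not treated in \cite{BN05a}, even for finite structures.

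Without $(A2)$, a new difficulty appears: the erased theory is no longer determined by the premises and the conclusions. We show that there are at most three possibilities for it, and we describe them exactly. One possibility has then to be selected for each set of premises, in a way that is coherent across all sets. Discarding a possibility for one set can force us to discard one for another set, so this might go on indefinitely. The central point of the paper is that two rounds always suffice. It follows that every failure of definability preserving representability is witnessed by five sets of premises. The definability preserving conditions of \cite{BN05a} involve two sets at a time, and we show that no conditions of that kind can do the job in $\FOUR$.

Several of our tools are borrowed. The operator $\mu_f$ of Section~\ref{choice} comes from \cite{BN05a}, which follows Schlechta \cite{Sch04}. The set $S^+$ of Section~\ref{nondp} is a variant of Schlechta's construction for smooth structures without definability preservation \cite{Sch04,Sch06,GS08}. The formula $\gamma\vee\neg\alpha$ of Lemma~\ref{compl} already serves in one case of a proof in \cite{BN05a}. The operation $*$ is the classical involution on prime filters of \cite{BR57}, also known as the Routley star \cite{RR72}. Finally, our rounds of elimination are an instance of arc consistency \cite{Mac77}, for constraints closed under unions (compare \cite{JC95}).

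Section~\ref{back} fixes the framework and states the known characterizations. Section~\ref{contrib} contains our results and their proofs. Section~\ref{concl} concludes.

\section{Background}\label{back}

The definitions in this section are those of \cite{BN05a}.

\subsection{Semantic structures}

\begin{definition}
A \emph{semantic structure} is a triple $\langle\Fm,\Val,\models\rangle$, where $\Fm$ is a set of formulas, $\Val$ a set of valuations, and $\models$ a relation on $\Val\times\Fm$. In this paper, $\Fm$ is always the set of all formulas of a language whose connectives include $\neg$, $\vee$, and $\wedge$.
\end{definition}

\begin{notation}
For $\Gamma\subseteq\Fm$ and $V\subseteq\Val$, we put:
\begin{align*}
M_\Gamma&:=\{v\in\Val:\forall\,\alpha\in\Gamma,\ v\models\alpha\}, & \Cn(\Gamma)&:=T(M_\Gamma),\\
T(V)&:=\{\alpha\in\Fm:V\subseteq M_\alpha\}, & \cl{V}&:=M_{T(V)},\\
T_d(V)&:=\{\alpha\in T(V):\neg\alpha\notin T(V)\}, & \D&:=\{M_\Gamma:\Gamma\subseteq\Fm\}.
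\end{align*}
Commas in arguments stand for unions. A \emph{theory} is a set $\Sigma$ with $\Cn(\Sigma)=\Sigma$. A set $\Gamma$ is \emph{consistent} iff $\Cn(\Gamma)$ contains no formula together with its negation. We write $\C$ for the set of all $V\subseteq\Val$ such that $T(V)$ is consistent.
\end{notation}

\begin{definition}
A semantic structure may satisfy the following assumptions:
\begin{description}
\item[$(A1)$] $\Val$ is finite;
\item[$(A2)$] if $\alpha\notin T(M_\Gamma)$ and $\neg\alpha\notin T(M_\Gamma)$, then $M_\Gamma\cap M_\alpha\not\subseteq M_{\neg\alpha}$;
\item[$(A3)$] $M_{\alpha\vee\beta}=M_\alpha\cup M_\beta$,\quad $M_{\alpha\wedge\beta}=M_\alpha\cap M_\beta$,\quad $M_{\neg\neg\alpha}=M_\alpha$,\\
$M_{\neg(\alpha\vee\beta)}=M_{\neg\alpha\wedge\neg\beta}$,\quad $M_{\neg(\alpha\wedge\beta)}=M_{\neg\alpha\vee\neg\beta}$.
\end{description}
It is \emph{compact} iff every element of $\Cn(\Gamma)$ belongs to $\Cn(\Delta)$ for some finite $\Delta\subseteq\Gamma$.
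\end{definition}

The next facts are immediate and will be used without mention.

\begin{remark}
The maps $M$ and $T$ are inverse, order-reversing bijections between the theories and $\D$. The set $\cl V$ is the least element of $\D$ that includes $V$, and $T_d(\cl V)=T_d(V)$. We have $V\in\C$ iff $\cl V\in\C$, and every superset of an element of $\C$ is in $\C$. Under $(A3)$, $\D$ is closed under binary unions, since $M_\Gamma\cup M_\Delta=M_{\{\alpha\vee\beta\,:\,\alpha\in\Gamma,\ \beta\in\Delta\}}$.
\end{remark}

The main example is the structure of the logic $\FOUR$ \cite{Bel77}. Formulas are built from atoms and the constants $true$ and $false$. The truth values are ${\bf t}=\{1\}$, ${\bf f}=\{0\}$, $\top=\{0,1\}$, and $\bot=\emptyset$. A \emph{four-valued valuation} gives an arbitrary value to each atom, gives ${\bf t}$ to $true$ and ${\bf f}$ to $false$, and obeys the following rules. Negation exchanges $0$ and $1$. The value $v(\alpha\vee\beta)$ contains $1$ iff one of $v(\alpha)$, $v(\beta)$ does, and contains $0$ iff both do. Conjunction is dual. Finally, $v\models\alpha$ iff $1\in v(\alpha)$.

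The structure of $J_3$ keeps only the valuations that avoid $\bot$. Both structures satisfy $(A3)$, and both are compact, as they are given by finite truth tables. The second satisfies $(A2)$, but the first does not.

\subsection{Choice functions}\label{choice}

\begin{definition}
A \emph{choice function} is a function $\mu$ from $\D$ to the subsets of $\Val$ such that $\mu(W)\subseteq W$. With $V$ and $W$ ranging over $\D$, we call it:
\begin{itemize}
\item \emph{coherent} iff $V\subseteq W$ implies $\mu(W)\cap V\subseteq\mu(V)$;
\item \emph{locally monotonic} (LM) iff $\mu(W)\subseteq V\subseteq W$ implies $\mu(V)\subseteq\mu(W)$;
\item \emph{definability preserving} (DP) iff $\mu(W)\in\D$;
\item \emph{coherency preserving} (CP) iff $W\in\C$ implies $\mu(W)\in\C$.
\end{itemize}
\end{definition}

Schlechta \cite{Sch00} showed that the coherent choice functions are those given by preference relations on labelled states. When $\D$ is closed under binary unions, the coherent LM ones are those given by smooth such relations. We will work with choice functions only.

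\begin{definition}
For any function $f$ from $\D$ to the subsets of $\Val$, and $W\in\D$, let
$$\mu_f(W):=\{v\in W:\forall\,V\in\D,\text{ if }v\in V\subseteq W,\text{ then }v\in f(V)\}.$$
\end{definition}

\begin{remark}\label{muf}
Directly from the definitions, $\mu_f$ is the greatest coherent choice function that is pointwise included in $f$. Under $(A3)$, a coherent choice function $\mu$ satisfies $\mu(V\cup Z)\subseteq\mu(V)\cup Z$ for $V,Z\in\D$. In particular, $\mu_f(V\cup Z)\subseteq f(V)\cup Z$. If $\mu$ is coherent and LM, then $\mu(W)\subseteq V\subseteq W$ implies $\mu(V)=\mu(W)$.
\end{remark}

\subsection{Preferential-discriminative consequence relations}

Throughout, $\nm$ is a relation between sets of formulas and formulas, and $\nm(\Gamma)$ is the set of conclusions it draws from $\Gamma$.

\begin{definition}
A choice function $\mu$ \emph{represents} $\nm$ iff $\nm(\Gamma)=T_d(\mu(M_\Gamma))$ for all $\Gamma\subseteq\Fm$. We call $\nm$ \emph{preferential-discriminative} iff some coherent choice function represents it. The prefixes DP, LM, and CP mean that this function can be taken to have all the indicated properties.
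\end{definition}

\begin{notation}
For $\Gamma\subseteq\Fm$, let $E_0(\Gamma):=\Cn(\Gamma,\nm(\Gamma))$,
$$E_{i+1}(\Gamma):=\Cn\big(E_i(\Gamma),\{\neg\beta:\beta\in E_i(\Gamma)\setminus\nm(\Gamma)\}\big),\qquad E(\Gamma):=\Cn\Big(\bigcup_i E_i(\Gamma)\Big),$$
$$S_0(\Gamma):=\{v\in M_\Gamma:\forall\,\Delta\subseteq\Fm,\text{ if }v\in M_\Delta\subseteq M_\Gamma,\text{ then }v\in M_{E(\Delta)}\}.$$
The theory $E(\Gamma)$ is written $\Cn(\Gamma,\nm(\Gamma),H(\Gamma))$ in \cite{BN05a}. We keep the numbering of that paper for the following conditions, in which all variables are universally quantified:
\begin{description}
\item[\cd{0}] if $\Cn(\Gamma)=\Cn(\Delta)$, then $\nm(\Gamma)=\nm(\Delta)$;
\item[\cd{6}] if $\beta\in E_0(\Gamma)\setminus\nm(\Gamma)$ and $\neg\alpha\in\Cn(E_0(\Gamma),\neg\beta)$, then $\alpha\notin\nm(\Gamma)$;
\item[\cd{7}] if $\alpha\in E_0(\Gamma)\setminus\nm(\Gamma)$ and $\beta\in\Cn(E_0(\Gamma),\neg\alpha)\setminus\nm(\Gamma)$, then $\alpha\vee\beta\notin\nm(\Gamma)$;
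\item[\cd{8}] if $\alpha\in\nm(\Gamma)$, then $\neg\alpha\notin E_0(\Gamma)$;
\item[\cd{9}] if $\Delta\subseteq\Cn(\Gamma)$, then $E(\Gamma)\subseteq\Cn(E(\Delta),\Gamma)$;
\item[\cd{10}] if $\Gamma\subseteq\Cn(\Delta)\subseteq E(\Gamma)$, then $E(\Gamma)\subseteq E(\Delta)$;
\item[\cd{11}] if $\Gamma$ is consistent, then $\nm(\Gamma)$ is a consistent theory including $\Gamma$;
\item[\cd{12}] $E(\Gamma)=T(S_0(\Gamma))$.
\end{description}
\end{notation}

Here is the result that we improve. Our proofs do not depend on it.

\begin{proposition}[{\cite[Sections 3.3 and 3.4]{BN05a}}]\label{old}
Suppose $(A1)$ and $(A3)$ hold. Each family of preferential-discriminative relations below is characterized by \cd{0}, \cd{6}, \cd{7}, \cd{8}, and the conditions listed with it:
\begin{description}
\item[$(0)$] the CP DP relations: \cd{9}, \cd{11};
\item[$(1)$] the CP DP LM relations: \cd{9}, \cd{10}, \cd{11};
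\item[$(2)$] the CP relations: \cd{11}, \cd{12}.
\end{description}
If $(A2)$ holds too, the same three statements are true with CP and \cd{11} deleted.
\end{proposition}

\section{Contributions}\label{contrib}

Assuming only $(A3)$, we will characterize the following families of preferential-discriminative relations, each with and without CP:
\begin{itemize}
\item the DP relations and the DP LM relations (Section~\ref{dp});
\item all relations and the LM relations (Section~\ref{nondp}).
\end{itemize}
Both sections rest on the notion of completion, studied in Section~\ref{completions}. We will then determine:
\begin{itemize}
\item how far the conditions of Proposition~\ref{old} survive without $(A1)$ (Section~\ref{earlier});
\item how many sets of premises a characterization has to compare (Section~\ref{local}).
\end{itemize}
From now on, $(A3)$ is assumed, except in Proposition~\ref{helly}~$(3)$. The letters $A$, $B$, $U$, $V$, $W$, $Y$, $Z$ denote elements of $\D$.

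\subsection{Completions}\label{completions}

A completion is a possible value of the theory of the chosen models, before its contradictions were erased.

\begin{definition}
For $\Sigma\subseteq\Fm$, let $\Sigma^*:=\{\alpha\in\Fm:\neg\alpha\notin\Sigma\}$. A \emph{completion} of $\Gamma$ is a theory $\Sigma$ such that $\Gamma\subseteq\Sigma$ and $\Sigma\cap\Sigma^*=\nm(\Gamma)$.
\end{definition}

The operation $*$ reverses inclusion, and $\Sigma^{**}=\Sigma$ for every theory $\Sigma$.

\begin{lemma}\label{compl}
Suppose $\Gamma$ has a completion, and let $X:=\nm(\Gamma)$.
\begin{description}
\item[$(0)$] A consistent completion of $\Gamma$ equals $X$. A completion that contains $\gamma$ and $\neg\gamma$ equals $\{\alpha:\gamma\vee\neg\alpha\notin X\}$.
\item[$(1)$] $E(\Gamma)=E_1(\Gamma)$, and this is the least completion of $\Gamma$.
\item[$(2)$] Suppose $\Sigma$ is a completion other than $E(\Gamma)$. Then $E(\Gamma)=X$ is consistent, $\Sigma$ is not, and the completions of $\Gamma$ are exactly $\Sigma$, $\Sigma^*$, and $X$.
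\end{description}
\end{lemma}

\begin{proof}
{\it Proof of $(0)$.} A consistent theory $\Sigma$ is included in $\Sigma^*$, which gives the first claim. Let $\Sigma$ be a completion containing $\gamma$ and $\neg\gamma$. Then $\gamma\vee\neg\alpha\in\Sigma$ for every $\alpha$. As $M_{\neg(\gamma\vee\neg\alpha)}=M_{\neg\gamma}\cap M_\alpha$, the negation of this formula is in $\Sigma$ iff $\alpha\in\Sigma$. Thus $\gamma\vee\neg\alpha\notin X$ iff $\alpha\in\Sigma$.

\step{Proof of $(1)$.} Let $\Sigma$ be a completion. If $\beta\in\Sigma\setminus X$, then $\neg\beta\in\Sigma$. So, by induction, $\Sigma$ includes every $E_i(\Gamma)$, and hence $E(\Gamma)$.

Case 1: $E_0(\Gamma)=X$. Then $X$ is a theory including $\Gamma$. It is consistent, because $X=\Sigma\cap\Sigma^*$. So it is a completion, and every $E_i(\Gamma)$ equals $X$.

Case 2: there is $\gamma\in E_0(\Gamma)\setminus X$. Then $\gamma,\neg\gamma\in\Sigma$. Let $\alpha\in\Sigma$. By $(0)$, $\gamma\vee\neg\alpha\in E_0(\Gamma)\setminus X$. Thus $\neg(\gamma\vee\neg\alpha)\in E_1(\Gamma)$, and so $\alpha\in E_1(\Gamma)$. Therefore $\Sigma=E_1(\Gamma)=E(\Gamma)$, and there is no other completion.

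\step{Proof of $(2)$.} We must be in Case 1, so $E(\Gamma)=X$ is consistent. By $(0)$, $\Sigma$ contains some $\gamma$ and $\neg\gamma$. For every $\beta$, we have $\gamma\vee\beta\in\Sigma$, and $\neg(\gamma\vee\beta)\in\Sigma$ iff $\neg\beta\in\Sigma$. Since $X$ is a theory, we get
$$\Sigma^*=\{\beta:\gamma\vee\beta\in X\}=T(M_X\setminus M_\gamma).$$
So $\Sigma^*$ is a theory. As $\Gamma\subseteq X\subseteq\Sigma^*$ and $\Sigma^*\cap\Sigma^{**}=X$, it is a completion.

Let $\Sigma'\neq X$ be any completion. It contains some $\delta$ and $\neg\delta$, neither of which is in $X$. From $\neg\delta\notin\Sigma\cap\Sigma^*$, we get $\delta\in\Sigma^*$ or $\delta\in\Sigma$. Whichever of these two completions contains $\delta$ also contains $\neg\delta$, because $\delta\notin X$. By $(0)$, it equals $\Sigma'$.
\end{proof}

We will need the semantic side of this lemma.

\begin{definition}
We call $A\in\D$ \emph{reversible} iff $T(A)^*$ is a theory. In that case, we put $A^*:=M_{T(A)^*}$.
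\end{definition}

\begin{lemma}\label{rev}
Let $A$ and $B$ be reversible. Then:
\begin{description}
\item[$(0)$] $A^*$ is reversible, $A^{**}=A$, and $T_d(A)=T_d(A^*)=T_d(A\cup A^*)$;
\item[$(1)$] $A\subseteq B$ iff $B^*\subseteq A^*$;
\item[$(2)$] $A\subseteq M_\alpha$ iff $A^*\not\subseteq M_{\neg\alpha}$;
\item[$(3)$] if $A\subseteq U\cup V$, then $A\subseteq U$ or $A\subseteq V$.
\end{description}
\end{lemma}

\begin{proof}
Items $(0)$, $(1)$, and $(2)$ follow at once from $T(A^*)=T(A)^*$ and $T(A)^{**}=T(A)$. For $(3)$, suppose $A\not\subseteq U$ and $A\not\subseteq V$. There are $\alpha\in T(U)$ and $\beta\in T(V)$ outside $T(A)$. By $(2)$, $A^*\subseteq M_{\neg\alpha}\cap M_{\neg\beta}=M_{\neg(\alpha\vee\beta)}$. By $(2)$ again, $A\not\subseteq M_{\alpha\vee\beta}$. But $U\cup V\subseteq M_{\alpha\vee\beta}$.
\end{proof}

\begin{notation}
Suppose \cd{0} holds. We put $c(M_\Gamma):=\nm(\Gamma)$ and
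$$K_0(W):=\{A\in\D:A\subseteq W\text{ and }T_d(A)=c(W)\}.$$
The elements of $K_0(W)$ are the \emph{candidates} of $W$. Those of $M_\Gamma$ are the sets $M_\Sigma$, with $\Sigma$ a completion of $\Gamma$. We call $W$ \emph{ambiguous} iff it has several candidates. Finally, we put $f_0(M_\Gamma):=M_{E(\Gamma)}$ and $\sigma_0:=\mu_{f_0}$, so that $\sigma_0(M_\Gamma)=S_0(\Gamma)$.
\end{notation}

\begin{remark}\label{cand}
Lemma~\ref{compl} now reads as follows. If $W$ has a candidate, then $f_0(W)$ is the greatest one. If $A$ is another one, then $A$ is reversible and
$$K_0(W)=\{A,\,A^*,\,A\cup A^*\},\qquad f_0(W)=A\cup A^*=M_{c(W)},\qquad A^*\not\subseteq A.$$
In that case, $f_0(W)\in\C$, hence $W\in\C$, whereas $A\notin\C$. It follows that a union of two candidates is a candidate, and that a candidate which strictly includes another one is $f_0(W)$.
\end{remark}

\subsection{The definability preserving case}\label{dp}

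\begin{definition}
Every completion is \emph{$0$-safe}. A completion $\Sigma$ of $\Gamma$ is:
\begin{itemize}
\item \emph{$(i+1)$-safe} iff, for all $\Delta\subseteq\Fm$, $\Cn(\Sigma,\Delta)$ includes an $i$-safe completion of $\Gamma\cup\Delta$;
\item \emph{cumulative} iff $\nm(\Gamma,\Delta)=\nm(\Gamma)$ for all $\Delta\subseteq\Sigma$.
\end{itemize}
We consider two new conditions:
\begin{description}
\item[\cd{13}] every $\Gamma\subseteq\Fm$ has a $2$-safe completion;
\item[\cd{14}] every $\Gamma\subseteq\Fm$ has a completion that is $1$-safe and cumulative.
\end{description}
The \emph{consistent form} of such a condition adds that the completion can be taken consistent whenever $\Gamma$ is consistent.
\end{definition}

These conditions mention only $\nm$, $\Cn$, and the connectives, so they are syntactic in the sense of \cite{BN05a}. By Lemma~\ref{compl}~$(0)$, a quantifier over completions amounts to a quantifier over a single formula $\gamma$. When completions exist, $1$-safety says that $E_1(\Gamma,\Delta)\subseteq\Cn(\Sigma,\Delta)$ for all $\Delta$. The following is our main result.

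\begin{proposition}\label{main}
Let $\langle\Fm,\Val,\models\rangle$ be any semantic structure satisfying $(A3)$. Then:
\begin{description}
\item[$(0)$] $\nm$ is a DP preferential-discriminative relation iff \cd{0} and \cd{13} hold;
\item[$(1)$] $\nm$ is a DP LM preferential-discriminative relation iff \cd{0} and \cd{14} hold;
\item[$(2)$] both equivalences remain true when CP is added on the left and the consistent form of \cd{13} or \cd{14} is used on the right.
\end{description}
\end{proposition}

The proof comes after two lemmas, which will serve again in Section~\ref{nondp}. The first describes what happens when a valuation survives one round of elimination but not the next.

\begin{lemma}\label{hidden}
Suppose \cd{0} holds. Let $h$ be a function such that, for every $U$, $h(U)\in K_0(U)$ and $\cl{\mu_h(U)}$ includes a candidate of $U$. Let $u\in\sigma_0(W)\setminus\mu_h(W)$. Then there is $V$ such that $u\in V\subseteq W$ and:
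\begin{description}
\item[$(0)$] $B:=h(V)$ is reversible, $f_0(V)=B\cup B^*$, and $u\in B^*\setminus B$;
\item[$(1)$] if $Z\subseteq W$ and $u\notin Z$, then $f_0(V\cup Z)=Y\cup Y^*$ for some reversible $Y$ with $u\in Y^*$.
\end{description}
\end{lemma}

\begin{proof}
As $u\notin\mu_h(W)$, there is $V$ with $u\in V\subseteq W$ and $u\notin h(V)$. As $u\in\sigma_0(W)$, we have $u\in f_0(V)$. So $(0)$ follows from Remark~\ref{cand}.

For $(1)$, let $Y$ be a candidate of $V\cup Z$ included in $\cl{\mu_h(V\cup Z)}$. By Remark~\ref{muf}, $Y\subseteq B\cup Z$, so $u\notin Y$. But $u\in V\cup Z\subseteq W$, so $u\in f_0(V\cup Z)$. We apply Remark~\ref{cand} again.
\end{proof}

The second lemma concerns cumulativity. A candidate $A$ of $W$ comes from a cumulative completion iff $c(V)=c(W)$ whenever $A\subseteq V\subseteq W$. We then call $A$ \emph{cumulative}. Every candidate that includes a cumulative one is cumulative.

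\begin{lemma}\label{point}
Suppose \cd{0} holds, $A$ is a cumulative candidate of $W$, and $u\in\sigma_0(W)\setminus A$. Then $f_0(W)=A\cup\cl{\{u\}}$.
\end{lemma}

\begin{proof}
Let $V:=A\cup\cl{\{u\}}$. Then $A\subseteq V\subseteq W$, so $c(V)=c(W)$ and $A\in K_0(V)$. Thus $A\subseteq f_0(V)$. Also $u\in f_0(V)$, because $u\in\sigma_0(W)$. Therefore $f_0(V)=V$, and $T_d(V)=c(V)=c(W)$. So $V$ is a candidate of $W$ that strictly includes $A$. By Remark~\ref{cand}, $V=f_0(W)$.
\end{proof}

\begin{notation}\label{Ki}
Suppose \cd{0} holds. For $i\geq1$, let $K_i(M_\Gamma)$ be the set of all $M_\Sigma$ with $\Sigma$ an $i$-safe completion of $\Gamma$. Let $f_i(W)$ be the union of the elements of $K_i(W)$, and let $\sigma_i:=\mu_{f_i}$.
\end{notation}

By definition, a candidate $A$ of $W$ is in $K_{i+1}(W)$ iff, for each $V\subseteq W$, $A\cap V$ is included in an element of $K_i(V)$. An induction gives $K_{i+1}(W)\subseteq K_i(W)$. A second induction, using Remark~\ref{cand}, shows that if $K_i$ is nowhere empty, then $f_i(W)\in K_i(W)$ and
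\begin{equation}\label{round}
K_{i+1}(W)=\{A\in K_0(W):A\subseteq\sigma_i(W)\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{main}]
{\it Direction ``$\rightarrow$'' of all items.}
Let $\mu$ be a DP coherent choice function representing $\nm$. Clearly \cd{0} holds and $\mu(W)\in K_0(W)$. Since $\mu(W)\cap V\subseteq\mu(V)$ for $V\subseteq W$, we get $\mu(W)\in K_i(W)$ for all $i$, by induction. So the completion $T(\mu(M_\Gamma))$ is $1$-safe and $2$-safe. If $\mu$ is LM, it is cumulative by Remark~\ref{muf}. If $\mu$ is CP, it is consistent whenever $\Gamma$ is.

\step{Direction ``$\leftarrow$'' of $(0)$.}
By \cd{13}, $K_2$ is nowhere empty. So $f_2(W)$ is a candidate of $W$, and $f_2(W)\subseteq\sigma_1(W)$ by \eqref{round}. We will show
$$\sigma_1(W)\subseteq f_2(W).$$
This suffices: $f_2=\sigma_1$ is then coherent by Remark~\ref{muf}, it is DP, and it represents $\nm$.

Let $A:=f_2(W)$. If $A=f_1(W)$, we are done, since $\sigma_1(W)\subseteq f_1(W)$. Otherwise $A\subsetneq f_1(W)$. By Remark~\ref{cand} and \eqref{round}, $A$ is reversible and
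$$f_1(W)=A\cup A^*\subseteq\sigma_0(W),\qquad A\subseteq\sigma_1(W),\qquad A^*\not\subseteq\sigma_1(W).$$
Take $u\in A^*\setminus\sigma_1(W)$. Then $u\in\sigma_0(W)$ and $u\notin A$. Let $V$ and $B=f_1(V)$ be given by Lemma~\ref{hidden}, with $h=f_1$. We will show:

\noindent$(0.0)$\quad $A\not\subseteq V$;\\
$(0.1)$\quad $A^*\subseteq V$;\\
$(0.2)$\quad $B\subseteq A$.

\noindent By $(0.1)$, $\sigma_1(W)\subseteq A\cup A^*\subseteq A\cup V$. By $(0.2)$, $\sigma_1(W)\cap V\subseteq f_1(V)=B\subseteq A$. Thus $\sigma_1(W)\subseteq A$, as required.

\step{Proof of $(0.0)$.} Suppose $A\subseteq V$. Then $A\subseteq\sigma_1(W)\cap V\subseteq B$. By Lemma~\ref{rev}~$(1)$, $B^*\subseteq A^*\subseteq\sigma_0(W)$. As $B^*\subseteq V$ and $\sigma_0$ is coherent, $B^*\subseteq\sigma_0(V)$. By \eqref{round}, $B^*\in K_1(V)$. So $B^*\subseteq f_1(V)=B$, which contradicts $u\in B^*\setminus B$.

\step{Proof of $(0.1)$.} Lemma~\ref{hidden}~$(1)$, with $Z=A$, gives a reversible $Y$ such that
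$$A\subseteq\sigma_0(W)\cap(V\cup A)\subseteq f_0(V\cup A)=Y\cup Y^*\subseteq V\cup A.$$
We use Lemma~\ref{rev}~$(3)$ three times. First, $A$ is included in $Y$ or in $Y^*$; call this set $Y'$. Second, $Y'\subseteq V\cup A$, and $Y'\not\subseteq V$ by $(0.0)$, so $Y'=A$. Third, $A^*=(Y')^*\subseteq V\cup A$ and $A^*\not\subseteq A$, so $A^*\subseteq V$.

\step{Proof of $(0.2)$.} By $(0.1)$, $A^*\subseteq\sigma_0(W)\cap V\subseteq f_0(V)=B\cup B^*$. As $u\in A^*\setminus B$, Lemma~\ref{rev}~$(3)$ gives $A^*\subseteq B^*$. By Lemma~\ref{rev}~$(1)$, $B\subseteq A$.

\step{Direction ``$\leftarrow$'' of $(1)$.}
By \cd{14} and \eqref{round}, $f_1(W)$ is a cumulative candidate of $W$, and it is the greatest candidate included in $\sigma_0(W)$.

We first show that $f_1$ is coherent. Let $V\subseteq W$ and $u\in f_1(W)\cap V$. Since $f_1(W)\cap V\in\D$, we have
$$\cl{\{u\}}\subseteq f_1(W)\cap V\subseteq\sigma_0(W)\cap V\subseteq\sigma_0(V).$$
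Suppose $u\notin f_1(V)$. By Lemma~\ref{point}, $f_0(V)=f_1(V)\cup\cl{\{u\}}\subseteq\sigma_0(V)$. So $f_1(V)=f_0(V)$, and this set contains $u$, a contradiction.

The function $f_1$ need not be LM, so we shrink it. Let
$$\mathbf{U}(W):=\{U\in\D:f_1(U)\subseteq W\subseteq U\}.$$
This set contains $W$. If $U\in\mathbf{U}(W)$, then $c(U)=c(W)$ by cumulativity, so $f_1(U)\in K_0(W)$. Let $U,U'\in\mathbf{U}(W)$. Coherence gives $f_1(U\cup U')\subseteq f_1(U)\cup f_1(U')\subseteq W$, so $U\cup U'\in\mathbf{U}(W)$. As $W\subseteq U\cap U'$, it then gives $f_1(U\cup U')\subseteq f_1(U)\cap f_1(U')$. Since $K_0(W)$ is finite, there is a least set among the $f_1(U)$ with $U\in\mathbf{U}(W)$. Call it $\mu(W)$. It is a candidate of $W$, so $\mu$ is a DP choice function representing $\nm$.

For Coherence, let $V\subseteq W$, and take $U\in\mathbf{U}(V)$ with $f_1(U)=\mu(V)$. Then $f_1(U\cup W)\subseteq f_1(U)\cup W=W$, so $U\cup W\in\mathbf{U}(W)$. Therefore
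$$\mu(W)\cap V\subseteq f_1(U\cup W)\cap U\subseteq f_1(U)=\mu(V).$$
For Local Monotonicity, let $\mu(W)\subseteq V\subseteq W$, and take $U\in\mathbf{U}(W)$ with $f_1(U)=\mu(W)$. Then $U\in\mathbf{U}(V)$, so $\mu(V)\subseteq f_1(U)=\mu(W)$.

\step{Direction ``$\leftarrow$'' of $(2)$.}
Recall that $\C$ is closed under supersets. So the consistent form of \cd{13} makes $f_2$ CP, and that of \cd{14} makes $f_1$ CP. In the latter case $\mu$ is CP too, because $\mu(W)=f_1(U)$ for some $U\supseteq W$.
\end{proof}

\subsection{The not necessarily definability preserving case}\label{nondp}

Here the conditions refer to valuations, as \cd{12} does. This is to be expected, given Schlechta's negative result for plain relations in infinite classical structures \cite[Proposition 5.2.15]{Sch04}.

\begin{notation}
Let $S_1(\Gamma)$ be the set of all $v\in M_\Gamma$ such that, whenever $v\in M_\Delta\subseteq M_\Gamma$, $v$ is a model for some completion of $\Delta$ that includes $T(S_0(\Delta))$. Let
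$$S^+(\Gamma):=\bigcap\{S_0(\Theta):\Theta\subseteq\Cn(\Gamma)\subseteq E(\Theta)\}.$$
We consider the following conditions, whose consistent forms are defined as before:
\begin{description}
\item[\cd{15}] every $\Gamma\subseteq\Fm$ has a completion that includes $T(S_1(\Gamma))$;
\item[\cd{16}] every $\Gamma\subseteq\Fm$ has a cumulative completion that includes $T(S^+(\Gamma))$.
\end{description}
\end{notation}

\begin{proposition}\label{general}
Let $\langle\Fm,\Val,\models\rangle$ be any semantic structure satisfying $(A3)$. Then:
\begin{description}
\item[$(0)$] $\nm$ is a preferential-discriminative relation iff \cd{0} and \cd{15} hold;
\item[$(1)$] $\nm$ is an LM preferential-discriminative relation iff \cd{0} and \cd{16} hold;
\item[$(2)$] both equivalences remain true when CP is added on the left and the consistent form of \cd{15} or \cd{16} is used on the right.
\end{description}
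\end{proposition}

\begin{proof}
Given \cd{0}, let $h(W)$ be the union of the candidates of $W$ that are included in $\cl{\sigma_0(W)}$, and let
$$\tau(W):=\bigcap\{\sigma_0(U):f_0(U)\subseteq W\subseteq U\}.$$
Then $S_1(\Gamma)=\mu_h(M_\Gamma)$ and $S^+(\Gamma)=\tau(M_\Gamma)$. Both $\mu_h(W)$ and $\tau(W)$ are included in $\sigma_0(W)$. Condition \cd{15} says that $\cl{\mu_h(W)}$ always includes a candidate of $W$. Condition \cd{16} says that $\cl{\tau(W)}$ always includes a cumulative one.

\step{Direction ``$\rightarrow$'' of all items.}
Let $\mu$ be a coherent choice function representing $\nm$. Then \cd{0} holds and $\cl{\mu(W)}\in K_0(W)$. So $\mu$ is pointwise included in $f_0$, hence in $\sigma_0$ by Remark~\ref{muf}. It is therefore included in $h$, hence in $\mu_h$. Thus the candidate $\cl{\mu(W)}$ witnesses \cd{15}.

Suppose $\mu$ is LM. Then $\cl{\mu(W)}$ is cumulative, by Remark~\ref{muf}. If $f_0(U)\subseteq W\subseteq U$, then $\mu(U)\subseteq W\subseteq U$, so $\mu(W)=\mu(U)\subseteq\sigma_0(U)$. Thus $\mu(W)\subseteq\tau(W)$, and $\cl{\mu(W)}$ witnesses \cd{16}. If $\mu$ is CP, this candidate is in $\C$ whenever $W$ is.

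\step{Direction ``$\leftarrow$'' of $(0)$.}
By \cd{15} and Remark~\ref{cand}, $h(W)$ is a candidate of $W$, and there is a greatest candidate $A$ of $W$ included in $\cl{\mu_h(W)}$. Note that $A\subseteq h(W)\subseteq\cl{\sigma_0(W)}$. We will show $\mu_h(W)\subseteq A$. Then $\cl{\mu_h(W)}=A$, so the coherent function $\mu_h$ represents $\nm$.

Suppose $w\in\mu_h(W)\setminus A$. Then $A\subsetneq h(W)$. So $A$ is reversible, $h(W)=A\cup A^*$, and $A^*\not\subseteq\cl{\mu_h(W)}$. Take $\alpha$ with $A\subseteq M_\alpha$ and $w\notin M_\alpha$. By Lemma~\ref{rev}~$(2)$ and $(3)$, $A^*$ is not included in the definable set $\cl{\mu_h(W)}\cup M_{\neg\alpha}$. But $A^*\subseteq\cl{\sigma_0(W)}$. So there is
$$u\in\sigma_0(W)\setminus\big(\cl{\mu_h(W)}\cup M_{\neg\alpha}\big).$$
By Lemma~\ref{rev}~$(2)$, we have:

\noindent$(0.0)$\quad if $Y$ is reversible and $u\in Y^*$, then $Y\subseteq M_\alpha$, and hence $w\notin Y$.

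Let $V$ and $B=h(V)$ be given by Lemma~\ref{hidden}. By $(0.0)$, $w\notin h(V)$. As $w\in\mu_h(W)$ and $V\subseteq W$, this forces $w\notin V$.

Let $Z:=\cl{\{w\}}$. Then $Z\subseteq\cl{\mu_h(W)}\subseteq W$, so $u\notin Z$. By Lemma~\ref{hidden}~$(1)$, $f_0(V\cup Z)=Y\cup Y^*$ with $Y$ reversible and $u\in Y^*$. We have $w\in\sigma_0(W)\cap(V\cup Z)\subseteq Y\cup Y^*$, so $w\in Y^*$ by $(0.0)$. Thus $Y^*$ is included in $V\cup Z$, but not in $V$ (because of $w$) and not in $Z$ (because of $u$). This contradicts Lemma~\ref{rev}~$(3)$.

\step{Direction ``$\leftarrow$'' of $(1)$.}
Let $g(W)$ be the greatest candidate of $W$ included in $\cl{\tau(W)}$. By \cd{16}, it exists and is cumulative. Suppose $u\in\tau(W)\setminus g(W)$. By Lemma~\ref{point}, $f_0(W)=g(W)\cup\cl{\{u\}}\subseteq\cl{\tau(W)}$. So $g(W)=f_0(W)$ contains $u$, which is absurd. Therefore $\cl{\tau(W)}=g(W)$.

Call $W$ \emph{stable} iff $g(U)\subseteq W\subseteq U$ always implies $f_0(U)\subseteq W$. An ambiguous $W$ is stable. Indeed, $g(U)\subseteq W\subseteq U$ gives $c(U)=c(W)$, and then $f_0(U)\subseteq M_{c(W)}=f_0(W)\subseteq W$ by Remark~\ref{cand}.

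If $W$ is stable, let $\widehat W:=W$. If not, let $\widehat W$ be some $U$ with $g(U)\subseteq W\subseteq U$ and $f_0(U)\not\subseteq W$. This $U$ is ambiguous, hence stable. Moreover $g(U)$ is a candidate of $W$, and $W$ is not ambiguous, so $g(U)=g(W)$. In both cases, $\widehat W$ is stable, $W\subseteq\widehat W$, and $g(\widehat W)=g(W)$.

Define $\mu(W):=\tau(\widehat W)$. Then $\cl{\mu(W)}=g(W)$, so $\mu$ is a choice function representing $\nm$. We will show:

\noindent$(1.0)$\quad if $g(U\cup\widehat W)\subseteq\widehat W$, then $\mu(W)\cap U\subseteq\sigma_0(U)$;\\
$(1.1)$\quad if $V\subseteq W$, then $\mu(W)\cap V\subseteq g(V)$;\\
$(1.2)$\quad if $g(V)\subseteq W$, then $\mu(W)\cap V\subseteq\mu(V)$.

\noindent Coherence is a special case of $(1.2)$. If $\mu(W)\subseteq V\subseteq W$, then $g(W)\subseteq V$, and $(1.2)$ with $V$ and $W$ exchanged gives $\mu(V)\subseteq\mu(W)$. So $\mu$ is LM.

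\step{Proof of $(1.0)$.} By stability, $f_0(U\cup\widehat W)\subseteq\widehat W$. So $\tau(\widehat W)\subseteq\sigma_0(U\cup\widehat W)$. We conclude by the coherence of $\sigma_0$.

\step{Proof of $(1.1)$.} Let $f_0(U)\subseteq V\subseteq U$. By Remark~\ref{muf},
$$g(U\cup\widehat W)\subseteq\cl{\sigma_0(U\cup\widehat W)}\subseteq f_0(U)\cup\widehat W=\widehat W.$$
By $(1.0)$, $\mu(W)\cap V\subseteq\sigma_0(U)$. Intersecting over all such $U$, we get $\mu(W)\cap V\subseteq\tau(V)\subseteq g(V)$.

\step{Proof of $(1.2)$.} Let $f_0(U)\subseteq\widehat V\subseteq U$, and put $U':=U\cup\widehat W$. Two applications of $(1.1)$ give
$$\mu(U')\cap U\subseteq g(U)\subseteq\widehat V\qquad\text{and}\qquad\mu(U')\cap\widehat V\subseteq g(\widehat V)=g(V)\subseteq W.$$
So $\mu(U')\subseteq\widehat W$, and hence $g(U')\subseteq\widehat W$. By $(1.0)$, $\mu(W)\cap V\subseteq\sigma_0(U)$. Intersecting over all such $U$, we get $\mu(W)\cap V\subseteq\tau(\widehat V)=\mu(V)$.

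\step{Direction ``$\leftarrow$'' of $(2)$.}
In both constructions, the closure of the chosen subset of $W$ includes every candidate that witnesses the condition at $W$. If one of these is in $\C$, then so is the chosen subset.
\end{proof}

\subsection{The earlier conditions in infinite structures}\label{earlier}

With $(A2)$ or CP, the choice among completions disappears, and we recover the conditions of \cite{BN05a} in infinite structures. Note that $(A1)$ implies compactness. Note also that item $(1)$ below applies to classical logic, $J_3$, and (for the CP families) $\FOUR$, with any number of atoms.

\begin{proposition}\label{compact}
All six characterizations of Proposition~\ref{old} remain true in each of the following situations:
\begin{description}
\item[$(0)$] $(A1)$ is deleted, and \cd{6}, \cd{7}, \cd{8} are replaced by the condition that every $\Gamma$ has a completion;
\item[$(1)$] $(A1)$ is replaced by compactness, and the conditions are unchanged.
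\end{description}
\end{proposition}

\begin{proof}
{\it Proof of $(0)$.} In both directions, \cd{0} holds and completions exist. So $f_0$ is a DP choice function representing $\nm$. Condition \cd{9} says that $f_0$ is coherent, \cd{10} that it is LM, and \cd{12} that $f_0(W)=\cl{\sigma_0(W)}$. By Lemma~\ref{compl}, \cd{11} says that $f_0$ is CP. Thus the conditions are sufficient: take $f_0$ in the DP cases and $\sigma_0$ in the others.

Conversely, let $\mu$ be a coherent choice function representing $\nm$, and suppose $(A2)$ holds or $\mu$ is CP. We claim that $A:=\cl{\mu(W)}$ equals $f_0(W)$. If not, Remark~\ref{cand} gives $W\in\C$ and $A\notin\C$, so $\mu$ is not CP. Take $\gamma$ with $\gamma,\neg\gamma\in T(A)$, and let $\alpha:=\gamma\wedge\neg\gamma$. Then $A\subseteq M_\alpha\subseteq M_{\neg\alpha}$. So neither $\alpha$ nor $\neg\alpha$ is in $T_d(A)$, which equals $T(f_0(W))$ by Lemma~\ref{compl}~$(2)$. Now $(A2)$ gives $f_0(W)\cap M_\alpha\not\subseteq M_{\neg\alpha}$, which is absurd.

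By the claim, $f_0=\mu$ if $\mu$ is DP, and $f_0$ is CP if $\mu$ is. Also $\mu(W)\subseteq\sigma_0(W)\subseteq f_0(W)$, so $f_0(W)=\cl{\sigma_0(W)}$. Thus the conditions are necessary.

\step{Proof of $(1)$.} Fix $\Gamma$, and let $X:=\nm(\Gamma)$. By $(0)$, it suffices to show that $\Gamma$ has a completion iff \cd{6}, \cd{7}, \cd{8} hold for $\Gamma$.

Let $\Sigma$ be a completion. Then $E_0(\Gamma)\subseteq\Sigma$, and a formula of $\Sigma$ lies outside $X$ iff its negation lies in $\Sigma$. This gives \cd{6} and \cd{8} at once. Under the hypotheses of \cd{7}, it gives successively $\neg\alpha$, $\beta$, $\neg\beta$, and $\neg(\alpha\vee\beta)$ in $\Sigma$, so $\alpha\vee\beta\notin X$.

Conversely, let $N:=E_0(\Gamma)\setminus X$. If $N=\emptyset$, then $X$ is a completion by \cd{8}. Suppose $N\neq\emptyset$. By \cd{7}, $N$ is closed under $\vee$. So, by compactness and $(A3)$,
$$E_1(\Gamma)=\bigcup_{\beta\in N}\Cn(E_0(\Gamma),\neg\beta).$$
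If $\alpha\in X$, then $\alpha\in E_1(\Gamma)$, and $\neg\alpha\notin E_1(\Gamma)$ by \cd{6}. If $\alpha\in E_1(\Gamma)\setminus X$, then \cd{7} gives $\beta\vee\alpha\in N$ for some $\beta\in N$, so $\neg\alpha\in E_1(\Gamma)$. Thus $E_1(\Gamma)$ is a completion.
\end{proof}

\begin{remark}
One cannot simply delete $(A1)$ from Proposition~\ref{old}. Take infinitely many atoms, and let $\Val$ consist of the valuations of $J_3$ that give $\top$ to finitely many atoms. Then $(A2)$ and $(A3)$ hold. Let $z\notin\Val$ give $\top$ to every atom, and let $P:=\{\alpha:1\in z(\alpha)\}$ and $X:=\{\alpha:z(\alpha)={\bf t}\}$. For $v\in\Val$, we have $\emptyset\neq v(\alpha)\subseteq z(\alpha)$, so $X\subseteq T(\{v\})\subseteq P$. Put $\nm(\Gamma):=X$ if $M_\Gamma\neq\emptyset$, and $\nm(\Gamma):=\emptyset$ otherwise.

If $M_\Gamma=\emptyset$, then $\Fm$ is a completion of $\Gamma$. Suppose $M_\Gamma\neq\emptyset$. Then $E_0(\Gamma)\subseteq P$. For $\beta\in P\setminus X$, setting the atoms of $\beta$ to $\top$ in a model of $\Gamma$ gives a model of $\Gamma\cup X\cup\{\neg\beta\}$, so $\Cn(E_0(\Gamma),\neg\beta)\subseteq P$. As $P\setminus X=\{\alpha:z(\alpha)=\top\}$, conditions \cd{6}, \cd{7}, \cd{8} follow.

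On the other hand, $E_1(\Gamma)$ contains $\neg(p\vee\neg p)$ for every atom $p$. So it has no model, and $E(\Gamma)=\Fm$ for all $\Gamma$. Thus \cd{0}, \cd{9}, \cd{10}, and \cd{12} hold. Yet the empty set has no completion, since $\Fm\cap\Fm^*=\emptyset\neq X$. So no choice function represents $\nm$.
\end{remark}

\subsection{The number of sets of premises}\label{local}

Condition \cd{13} has more quantifiers than \cd{9}. We now show that some increase is unavoidable, using a measure that does not depend on how conditions are written.

\begin{definition}
Fix a semantic structure. A family of relations is \emph{$k$-local} iff it contains every relation $\nm$ with the following property: for all $\Gamma_1,\ldots,\Gamma_k\subseteq\Fm$, some member of the family draws the same conclusions as $\nm$ from each $\Gamma_j$.
\end{definition}

Suppose a family is characterized by universal conditions, each instance of which depends on the values of $\nm$ at no more than $k$ sets. Then it is $k$-local. In particular, the DP families of Proposition~\ref{old} are $2$-local, under the assumptions made there.

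\begin{proposition}\label{helly}
Consider the family of DP preferential-discriminative relations and the family of DP LM ones.
\begin{description}
\item[$(0)$] In every structure satisfying $(A3)$, the first is $5$-local and the second is $3$-local.
\item[$(1)$] In the structure of $\FOUR$ with two atoms, neither is $2$-local.
\item[$(2)$] There is a structure satisfying $(A1)$ and $(A3)$ in which the first is not $4$-local.
\item[$(3)$] For every $k\geq2$, there is a structure satisfying $(A1)$, $(A2)$, and the first two equalities of $(A3)$, in which the first is not $k$-local.
\end{description}
\end{proposition}

\begin{proof}
Given $c$, we say that a DP coherent choice function $\mu$ \emph{fits} at $W$ iff $T_d(\mu(W))=c(W)$, that is, iff $\mu(W)\in K_0(W)$.

\step{Proof of $(0)$.} If $\nm$ agrees with a member of the family on any two sets, then \cd{0} holds and $K_0$ is nowhere empty. By Remark~\ref{cand}, each $W$ has at most two minimal candidates. We will show:

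\noindent$(0.0)$\quad if any three sets admit a fitting function, then $K_1$ is nowhere empty;\\
$(0.1)$\quad in that case, for each $V$ there is $V'$ such that every $\mu$ fitting at $V$ and $V'$ satisfies $\mu(V)\subseteq f_1(V)$.

For $(0.0)$, suppose $K_1(W)=\emptyset$. For each minimal candidate $A$ of $W$, take $V_A\subseteq W$ with $A\cap V_A\not\subseteq f_0(V_A)$. Let $\mu$ fit at $W$ and at these sets $V_A$. Then $\mu(W)$ includes some minimal candidate $A$, and $A\cap V_A\subseteq\mu(V_A)\subseteq f_0(V_A)$, a contradiction.

For $(0.1)$, let $B:=f_1(V)$. If $B=f_0(V)$, take $V':=V$. Otherwise $B^*\notin K_1(V)$, so there is $V'\subseteq V$ with $B^*\cap V'\not\subseteq f_0(V')$. If $\mu$ fits at $V$ and $V'$, then $B^*\not\subseteq\mu(V)$ by coherence. So $\mu(V)=B$ by Remark~\ref{cand}.

Now suppose any five sets admit a fitting function, and $K_2(W)=\emptyset$. For each minimal candidate $A$ of $W$, take $V_A\subseteq W$ with $A\cap V_A\not\subseteq f_1(V_A)$. Let $\mu$ fit at $W$ and at all the $V_A$ and $V_A'$. For some minimal $A$, we get $A\cap V_A\subseteq\mu(V_A)\subseteq f_1(V_A)$, a contradiction. So \cd{13} holds, and Proposition~\ref{main}~$(0)$ applies.

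Finally, suppose any three sets admit a fitting LM function. Let $f_1(W)\subseteq U\subseteq W$, and let $\mu$ be LM and fit at $W$, $W'$, and $U$. Then $\mu(W)\subseteq U\subseteq W$, so $\mu(U)=\mu(W)$ and $c(U)=c(W)$. Thus $f_1(W)$ is cumulative, \cd{14} holds, and Proposition~\ref{main}~$(1)$ applies.

\step{Preliminaries for $(1)$ and $(2)$.} Let $\Val$ be any set of four-valued valuations on finitely many atoms, each written as the tuple of its values on the atoms. Put $v\leq w$ iff $v(p)\subseteq w(p)$ for every atom $p$, and $\up v:=\{w\in\Val:v\leq w\}$. Satisfaction is preserved upwards, and $\up v$ is defined by the literals that $v$ satisfies. So $\D$ consists of the upward closed sets, and $T(\up v)=T(\{v\})$.

Let $v^*$ be obtained from $v$ by exchanging $\top$ and $\bot$. This exchange commutes with the connectives, so $v^*\models\alpha$ iff $v\not\models\neg\alpha$. Hence, if $v,v^*\in\Val$, then $\up v$ is reversible and $(\up v)^*=\up(v^*)$.

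\step{Proof of $(1)$.} Let $a:=(\top,\bot)$, $b:=a^*=(\bot,\top)$, $A:=\up a$, and $N:=(A\cup A^*)\setminus\{a,b\}$. Then $N\in\D$. Define $\nm$ by
$$c(V):=T_d(A)\ \text{ if }a,b\in V,\qquad c(V):=T_d(V\cap N)\ \text{ otherwise}.$$
Let $\mu_0(V):=V\cap N$. Let $\mu_a(V):=A$ if $a\in V$, and $\mu_a(V):=V\cap N$ otherwise. Define $\mu_b$ in the same way from $b$ and $A^*$. These three functions are DP, coherent, and LM. The first fits except at sets containing both $a$ and $b$. The second fits except at sets containing $a$ but not $b$, and the third except at sets containing $b$ but not $a$. So, at any two sets, one of them fits.

Suppose $\mu$ fits everywhere. Neither $A$ nor $A^*$ is in $\C$, so neither is ambiguous. Thus $\mu(A)=A\cap N$ and $\mu(A^*)=A^*\cap N$. By coherence, $\mu(A\cup A^*)$ contains neither $a$ nor $b$. But the candidates of $A\cup A^*$ are $A$, $A^*$, and $A\cup A^*$, a contradiction.

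\step{Proof of $(2)$.} Take three atoms, let $(x_1,x_2,x_3):=(\top,{\bf t},\bot)$, and let $\Val$ consist of the six valuations $a_i:=(\top,\bot,x_i)$ and $b_i:=(\bot,\top,x_i)$. The elements of $\D$ are the sets
$$\pr ij:=\{a_1,\ldots,a_i,b_1,\ldots,b_j\}\qquad(0\leq i,j\leq3).$$
As $a_i^*=b_{4-i}$, we have $\pr i0^*=\pr0{4-i}$ for $i\geq1$. Define $\mu_0$, $\mu_1$, $\mu_2$ to fix $\pr ij$ when $i,j\leq2$, and otherwise by the following table:
$$\begin{array}{c|ccc|ccc|c}
 &\pr03&\pr13&\pr23&\pr30&\pr31&\pr32&\pr33\\ \hline
\mu_0&\pr02&\pr10&\pr20&\pr20&\pr01&\pr02&\pr00\\
\mu_1&\pr02&\pr02&\pr02&\pr20&\pr01&\pr02&\pr02\\
\mu_2&\pr03&\pr03&\pr02&\pr20&\pr01&\pr02&\pr02
\end{array}$$
Coherence needs checking only between consecutive sets of the two chains $\pr03\subseteq\cdots\subseteq\pr33$ and $\pr30\subseteq\cdots\subseteq\pr33$, and there it can be read off the table. Define $\nm$ by $c(\pr33):=T_d(\pr20)$, and $c(V):=T_d(\mu_0(V))$ for all other $V$.

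By Lemma~\ref{rev}~$(0)$, $\mu_0$ fits except at $\pr33$, $\mu_1$ except at $\pr13$, and $\mu_2$ except at $\pr03$. Exchanging the two coordinates in $\mu_1$ and $\mu_2$ gives functions that fit except at $\pr31$ and at $\pr30$, respectively. So, at any four sets, one of these five functions fits.

Suppose $\mu$ fits everywhere. As $\pr03\notin\C$, this set is not ambiguous, and $\mu(\pr03)=\pr02$. By coherence, $b_3\notin\mu(\pr13)$. The candidates of $\pr13$ are $\pr10$, $\pr03$, and $\pr13$, so $\mu(\pr13)=\pr10$. By coherence again, $\mu(\pr33)$ contains no $b_j$. Symmetrically, it contains no $a_i$. But $T_d(\emptyset)=\emptyset$, whereas $true\in c(\pr33)$.

\step{Proof of $(3)$.} Let $\Val:=\{v_1,\ldots,v_k,w_1,\ldots,w_k\}$ and $N_0:=\{v_1,\ldots,v_k\}$. For $1\leq i\leq k$, let $N_i:=\{v_i,w_i\}$ and $V_i:=\Val\setminus\{w_i\}$. Take an atom $p_S$ with $M_{p_S}:=S$ for each $S\subseteq\Val$, and atoms $q_0,\ldots,q_k$ with $M_{q_i}:=\Val$. Interpret $\vee$ and $\wedge$ by union and intersection. Put $M_{\neg q_i}:=\Val\setminus N_i$, and $M_{\neg\alpha}:=\Val$ for every other formula $\alpha$. Then every set is definable, $(A2)$ holds vacuously, and $T_d(A)=\{q_i:A\cap N_i\neq\emptyset\}$.

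Let $\mu_0(\Val):=\emptyset$, $\mu_0(V_i):=\Val\setminus N_i$, and $\mu_0(V):=V$ for all other $V$. Define $\nm$ by $c(\Val):=\{q_0,\ldots,q_k\}$, and $c(V):=T_d(\mu_0(V))$ for $V\neq\Val$. For $1\leq i\leq k$, let $\mu_i$ agree with $\mu_0$, except that $\mu_i(V_i):=V_i$ and $\mu_i(\Val):=\{v_i,w_1,\ldots,w_k\}$. All these functions are coherent, $\mu_0$ fits except at $\Val$, and $\mu_i$ fits except at $V_i$. So, at any $k$ sets, one of them fits.

If $\mu$ fits at every $V_i$, then $v_i\notin\mu(V_i)$ for all $i$. By coherence, $\mu(\Val)\cap N_0=\emptyset$. So $q_0\notin T_d(\mu(\Val))$, and $\mu$ does not fit at $\Val$.
\end{proof}

\begin{remark}
By item $(1)$, the hypothesis $(A2)$ cannot be deleted from the DP parts of Proposition~\ref{old}, even for $\FOUR$ with two atoms. In the example of item $(2)$, every set has a $1$-safe completion, by $(0.0)$. So ``$2$-safe'' cannot be weakened to ``$1$-safe'' in \cd{13}.
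\end{remark}

\section{Conclusion}\label{concl}

We have characterized eight families of preferential-discriminative consequence relations in every semantic structure satisfying $(A3)$. Two facts make this possible. A set of premises has at most three completions, which are related by the operation $*$. And the elimination of unsuitable completions stops after two rounds. For the DP and DP LM families, this leads to the optimal bounds five and three on the number of sets of premises to be compared. For the DP family, $(A1)$ and $(A2)$ give no such bound once the laws for negation are dropped.

The structure that requires five sets uses only some of the four-valued valuations. For the full structure of $\FOUR$ with two atoms, our results place the least bound for the DP family between three and five, and we have not determined it. Lemma~\ref{compl} makes no use of Coherence, so it is also available for other discriminative relations, such as the pivotal ones of \cite{BN05b}.

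\end{document}
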